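# On the Number of Redirections in Learning Incomplete Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentilini recently gave a learner for incomplete DFAs over an unknown alphabet that adds or redirects one transition per equivalence query. On a target with $n$ states and $m$ transitions it writes $O(mn)$ transitions. We determine how far this number can be lowered. We give a polynomial learner that writes $\frac12 m\log_2 n+O(m\log\log n)$ transitions. Conversely, for targets with at most $n$ states and $kn$ transitions, $k\ge2$, every learner asking polynomially many queries must write $\Omega(kn\log n)$ transitions. The constant $\frac12$ is optimal when $k/\log n\to\infty$. These lower bounds allow randomization, prefix queries, a known alphabet and arbitrary DFAs as hypotheses. When the alphabet is unknown, they hold for every query budget, and learners whose states are pairwise inequivalent access strings need $\Omega(kn^2)$ writes. In particular, Gentilini's learner asks $\Theta(kn^2)$ equivalence queries in the worst case.

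**Keywords:** Regular Languages, Active Learning, Incomplete Automata, Lower Bounds

## 1. Introduction

An active learner identifies a regular language by asking whether words belong to it and by submitting hypotheses, which a teacher approves or refutes [2]. The learner $PL^*$ of Fernando, Rubin and Gopinath [3] also asks whether a word is a prefix of a word of the language. Gentilini [1] showed that the minimum incomplete DFA can be learned without this oracle, and without knowing the alphabet. For tree languages, a learner that avoids dead states was given by Drewes and Högberg [4].

The learner of [1] repairs one automaton, one edge at a time. Its number of equivalence queries is therefore governed by how often transitions are redirected. Each of the $m$ transitions may try all $n$ states as its target, and Section 5 of [1] proposes an optimization aimed at avoiding repeated redirections. We ask how many are unavoidable.

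We count *writes*, that is, transitions of a hypothesis that are absent from the preceding one. Online algorithms call such a measure recourse. At least $m$ writes are needed, and $mn$ suffice. We know of no earlier improvement of either bound.

The table gives the optimal number of writes for targets with at most $n$ states and $kn$ transitions, where $k\ge2$, under a budget of $T\ge(kn)^8$ queries. The upper bounds assume counterexamples of polynomial length. A learner is *anchored* if its states are pairwise inequivalent access strings, as in [1].

| | hidden alphabet | known alphabet of size $k$, $T\le k^n$ |
|---|---|---|
| all learners | $\Theta(kn\log n)$ | $\Theta(kn\min\{\log n,\ n/\log_kT\})$ |
| anchored learners | $\Theta(kn^2)$ | $\Theta(kn^2/\log_kT)$ |

If $k/\log n\to\infty$ and $T$ is polynomial, both entries of the first row are $(\frac12+o(1))kn\log_2n$.

The closest lower bounds in automata learning are those of Balcázar, Díaz, Gavaldà and Watanabe [5] and of Kruger, Garhewal and Vaandrager [6]. They count queries and do not measure how much successive hypotheses differ. We borrow the device of hiding behaviour behind secret words from Angluin [7] and from [5].

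Groote, Martens and de Vink [8] prove an $\Omega((m+n)\log n)$ bound for partition refinement algorithms deciding bisimilarity. A learner need not refine a partition. It may duplicate states, merge paths so that one write moves many of them, or prepare alternatives in an unreachable part of its hypothesis. The main work in our proof is to show that these devices save at most a constant factor, even over two letters.

Section 2 fixes the model. Section 3 presents the new learner, and Section 4 proves the lower bounds for arbitrary learners. Section 5 treats anchored learners and the role of the number of queries. Section 6 lists open problems.

## 2. Preliminaries

A DFA $\mathcal A=(Q,q_0,E,F)$ may be incomplete, and $E$ is viewed as a set of triples $(q,a,q')$. The language of a state is the set of words accepted from it. We write $\mathsf{Prefs}(L)$ for the set of prefixes of words of $L$, and $\equiv_L$ for the Myhill–Nerode equivalence. For nonempty regular $L$, the minimum DFA $\mathcal A_L$ has one state for each class contained in $\mathsf{Prefs}(L)$. No DFA for $L$ has fewer states or fewer transitions.

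A *membership query* asks whether $w\in L$, and a *prefix query* asks in addition whether $w\in\mathsf{Prefs}(L)$. An *equivalence query* submits a DFA $\mathcal A$ and receives either *yes* or a word of the symmetric difference $L(\mathcal A)\oplus L$, chosen by the teacher. The learner *finishes* when it receives *yes*. We let $\ell\ge2$ bound the length of the counterexamples.

If the hypotheses have transition sets $E_1,E_2,\dots$, the number of **writes** is
$$\sum_{i\ge1}|E_i\setminus E_{i-1}|,\qquad E_0=\emptyset .$$
The learner chooses the names of its states. Deleting transitions and changing initial or final states is free. Every $|E_i|$ is at most the number of writes, and omitting hypotheses from the sequence cannot increase that number.

Logarithms are binary unless a base is shown, and $[r]=\{1,\dots,r\}$. The binary entropy function $\eta$ satisfies $\eta(p)\ge2\min\{p,1-p\}$. For $\delta\le\frac12$, a set of size $N$ has at most $2^{\eta(\delta)N}$ subsets of size at most $\delta N$. By Hoeffding's inequality, $N$ independent fair bits contain at most $(\frac12-\delta)N$ ones with probability at most $e^{-2\delta^2N}$.

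## 3. Learning Incomplete Automata with Few Redirections

Our learner uses the discrimination tree of Kearns and Vazirani [9] and the binary search of Rivest and Schapire [10]. As in [1], a transition is created only when a counterexample shows that it exists. When a state is split, we move the cheaper side, in the spirit of Hopcroft's smaller-half rule [11]. This requires separating the name of a state from its access string.

The learner stores:

- a set $U$ of words, each with its own name $\bar u$;
- a set $P$ of pairs $(u,a)$, where $u\in U$ and $a$ is a letter;
- a binary tree whose leaves are the words of $U$ and whose inner nodes carry suffixes.

A word $x$ is *sifted* from the root: at a node with suffix $z$ it branches according to whether $xz\in L$. It ends at a leaf $\mathsf{sift}(x)$. Answers to membership queries are cached.

The hypothesis has the states $\bar u$ for $u\in U$. Its initial state is $\bar\epsilon$, and $\bar u$ is final iff $u\in L$. Each $(u,a)\in P$ gives the transition $(\bar u,a,\overline{\mathsf{sift}(ua)})$.

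**Algorithm 1.** Start with $U=\{\epsilon\}$, $P=\emptyset$ and a single leaf. While the hypothesis receives a counterexample $w=a_1\cdots a_l$, do the following.

1. Let $\bar u_0,\dots,\bar u_p$ be the run on the longest readable prefix of $w$. Let $f(i)$ be the truth value of $u_ia_{i+1}\cdots a_l\in L$.
2. If $f(0)=f(p)$, add $(u_p,a_{p+1})$ to $P$.
3. Otherwise find $i<p$ with $f(i)\ne f(i+1)$ by binary search. Put $x=u_ia_{i+1}$ and $v=u_{i+1}$. Add $x$ to $U$, and replace the leaf $v$ by a node with suffix $a_{i+2}\cdots a_l$ and leaves $x,v$. Then take whichever option causes fewer writes:
   - **(A)** $x$ gets a fresh name;
   - **(B)** $x$ gets the name of $v$, and $v$ gets a fresh name.

**Lemma 1.** *Let $\mathcal A_L$ have $n\ge2$ states and $m$ transitions. However the options are chosen, Algorithm 1 learns $\mathcal A_L$ in polynomial time, with at most $m+n$ equivalence queries and $O(mn+m\log\ell)$ membership queries.*

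*Proof.* We maintain three invariants: $\mathsf{sift}(u)=u$ for $u\in U$; $U\subseteq\mathsf{Prefs}(L)$; and $ua\in\mathsf{Prefs}(L)$ for $(u,a)\in P$.

If $p=l$, then $f(p)$ is the verdict of the hypothesis on $w$, so $f(p)\ne f(0)$. In Step 2 we therefore have $p<l$. The hypothesis rejects $w$, so $f(0)$ and $f(p)$ are true. Hence $u_pa_{p+1}\in\mathsf{Prefs}(L)$, and the added pair is new.

In Step 3 we have $(u_i,a_{i+1})\in P$ and $\mathsf{sift}(x)=v$, and the new suffix separates $x$ from $v$. So $x$ is new and the invariants persist.

By the invariants, the words of $U$ represent distinct states of $\mathcal A_L$, and the pairs of $P$ represent distinct transitions. There are thus at most $m+n-1$ iterations, and the accepted hypothesis is minimum. Each pair is tested at no more than $n-1$ tree nodes. Each iteration needs $O(\log\ell)$ further queries. □

Option (B) also rewrites the transitions leaving $v$, and this can happen to the same $v$ many times. The next proof shows that their contribution is of lower order.

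**Theorem 2.** *If $\mathcal A_L$ has $n\ge2$ states and $m$ transitions, Algorithm 1 makes at most*
$$\tfrac12m\log n+m\log\log n+4m$$
*writes. It needs no prior knowledge of the alphabet.*

*Proof.* Step 2 causes $m$ writes in total.

For a node $\nu$ of the final tree, let $d(\nu)$ count the pairs $(u,a)$ of the final set $P$ for which $ua$ is sifted through $\nu$. Let $\mathrm{out}(v)$ be the final out-degree of $v\in U$.

Suppose that $\nu$ was created by splitting the leaf $v$. Let $\nu'$ be its child on the side of $v$, and $\nu''$ its other child. Option (A) rewrites only transitions entering $x$. Option (B) rewrites only transitions entering or leaving $v$. The split therefore costs at most
$$\min\{d(\nu''),\ d(\nu')+\mathrm{out}(v)\}. \tag{1}$$

Put $\mu(\nu)=\min\{d(\nu'),d(\nu'')\}$. The inequality for $\eta$ gives, with $0\log0=0$,
$$2\mu(\nu)\le d(\nu)\log d(\nu)-d(\nu')\log d(\nu')-d(\nu'')\log d(\nu'').$$
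Summed over the inner nodes, the right side telescopes. The values of $d$ at the $n$ leaves add up to $m$, so convexity yields
$$\sum_\nu\mu(\nu)\le\tfrac12\bigl(m\log m-m\log(m/n)\bigr)=\tfrac12m\log n. \tag{2}$$

The quantity (1) exceeds $\mu(\nu)$ only if $d(\nu')<d(\nu'')$, and then by at most $\min\{\mathrm{out}(v),d(\nu)\}$. Fix $v$, and let $\nu_0,\nu_1,\dots$ be the nodes of this kind created by splitting $v$, from the top down. Since $\nu_{i+1}$ lies in the subtree of $\nu_i'$, we have $d(\nu_i)\le2^{1-i}\mu(\nu_0)$ for $i\ge1$. With $g=\lceil\log\log n\rceil$, their total excess is at most
$$(g+1)\,\mathrm{out}(v)+2^{1-g}\mu(\nu_0).$$
Different words $v$ have different nodes $\nu_0$. By (2), the sum over $v$ is at most $(g+2)m\le m\log\log n+3m$. □

**Example 3.** Let $L=\bigcup_{t=1}^r a_t\{0,z_t\}$, where all the letters are distinct. Suppose that the hypothesis accepts $\{a_1,\dots,a_r\}0$ and has a single middle state, with access string $a_1$. The counterexample $a_1z_1$ adds a transition. The counterexample $a_2z_1$ then splits the middle state.

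Option (A) redirects the $r-1$ transitions on $a_2,\dots,a_r$. Option (B) writes three transitions, one entering $a_1$ and two leaving it. The teacher can repeat this with $a_2,a_3,\dots$. Always choosing (A) costs $\binom r2$ redirections, whereas Algorithm 1 makes $O(r)$ writes.

## 4. Lower Bounds for Arbitrary Learners

From now on learners may be randomized, may ask all three kinds of queries, and have unlimited computing time. Fix $n$, $k\ge2$ and a query budget $T$, all known to the learner. Let $\Sigma=\{0,\dots,k-1\}$. We treat two settings together, by means of a parameter $\lambda$.

- **Known alphabet.** The admissible targets are the languages of DFAs over $\Sigma$ with at most $n$ states. Put $\lambda=\lceil\log_k(100nT)\rceil$.
- **Hidden alphabet.** Letters are natural numbers, and the learner is not told which ones occur. The admissible targets are the languages of DFAs with at most $n$ states and $kn$ transitions. Put $\lambda=1$, whatever $T$ is.

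A learner *succeeds within $(T,W)$* if, for every admissible target and every teacher, it has probability more than $1/10$ of finishing with at most $T$ queries and $W$ writes.

Our teachers always return a shortest word on which the hypothesis differs from some admissible language. While at most $W$ writes have been made, the hypothesis has at most $W+1$ reachable states, so this word has length at most $n+W$. The bounds thus also apply to learners whose query bound depends on $\ell$: evaluate that bound at $\ell=n+W$ to obtain $T$. For polynomial learners this gives $\lambda=O(\log n)$.

### 4.1. Revealing the Target in Stages

Let $\Pi=\Sigma^\lambda$ if the alphabet is known. Otherwise let $\Pi$ consist of $100nT$ letters outside $\Sigma$. For some $r\le n$, draw *keys* $z_1,\dots,z_r$ independently and uniformly from $\Pi$. Put
$$D=\Sigma^\lambda0,\qquad D_t=D\cup\{z_t\}.$$

The language $D$ needs $\lambda+2$ states. Each $D_t$ needs at most $\lambda+1$ more, one for each prefix of $z_t$. We allot $(r+1)(\lambda+2)$ states to these languages. They use at most $k$ transitions per allotted state: with a hidden alphabet, $D_t$ is allotted two states and needs only one, with $k+1$ transitions.

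Let $L_\emptyset,X_1,\dots,X_r\subseteq\Sigma^*$ satisfy $X_tD\subseteq L_\emptyset$ for all $t$. These sets may be random, but must be independent of the keys. For $C\subseteq[r]$ put
$$L_C=L_\emptyset\cup\bigcup_{t\in C}X_tz_t .$$
We assume that every $L_C$ is admissible. The target is $L_{[r]}$.

The *simulated teacher* keeps a set $C$ of *open* indices, initially empty. The other indices and their keys are *closed*. It answers membership and prefix queries according to $L_C$. On a hypothesis $\mathcal A$ it proceeds as follows.

1. While $L(\mathcal A)=L_C$ and $C\ne[r]$, it records $\mathcal A$ as the *checkpoint* $\mathcal H_{|C|}$ and opens one more index. The choice of this index does not consult closed keys.
2. If now $L(\mathcal A)=L_C$, it records $\mathcal H_r=\mathcal A$ and answers *yes*. Otherwise it returns the length-lexicographically least word of $L(\mathcal A)\oplus L_C$.

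A run is *clean* if no queried or returned word ends with a key that is closed when the answer is given.

**Lemma 4 (Staging).**

1. *In a clean run, every answer given while the open set is contained in $C$ is correct for $L_C$.*
2. *Suppose that, against the simulated teacher, a learner has probability at most $0.09$ of finishing in a clean run with at most $W$ writes. Then it does not succeed within $(T,W)$.*

*Proof.* Every proper prefix of a word of $X_tz_t$ lies in $\mathsf{Prefs}(X_tD)\subseteq\mathsf{Prefs}(L_\emptyset)$. Opening $t$ therefore changes membership in the language, or in its prefix closure, only for words ending with $z_t$. This proves the first claim.

Condition on the learner's coins and on $L_\emptyset,X_1,\dots,X_r$. The simulation reads a key only after opening it. At each answer, the closed keys are thus uniform given the history, including the word just queried or returned. So the first $T$ queries fail to be clean with probability at most $Tr/|\Pi|\le0.01$.

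Consider the genuine teacher for $L_{[r]}$ that copies the simulation as long as its answers are correct, and afterwards answers truthfully with shortest counterexamples. On average over the random choices, the learner finishes within both budgets with probability at most $0.1$. Some fixed choice of the sets and keys does at least as well against it. □

### 4.2. Targets with Random Labels

A *frame* is a DFA over $\Sigma$, with all states reachable, in which $M$ undefined pairs $(p,a)$ are designated as *slots*. Give the slots independent uniform labels $y^i\in\{0,1\}^r$. We call $(y^i_j)_i\in\{0,1\}^M$ the *$j$-th column*.

Fix $h\ge1$. For $y\in\{0,1\}^r$ and $0\le j\le r$, put
$$K_j(y)=\Sigma^h\Bigl(\ \bigcup_{t\le r}0^{t-1}1D\ \cup\bigcup_{t\le j,\ y_t=1}\{0^{t-1}1z_t\}\Bigr).$$
Let $L_j$ be the language obtained by directing each slot $i$ to a state with language $K_j(y^i)$.

This is an instance of Section 4.1, with $L_\emptyset=L_0$ and $L_{[j]}=L_j$. The set $X_t$ consists of the words that end by taking a slot $i$ with $y^i_t=1$, followed by $\Sigma^h0^{t-1}1$. We open the indices in the order $1,\dots,r$.

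Outside the frame, we use $h$ states for each possible label to read $\Sigma^h$, one state for each suffix $y_t\cdots y_r$, and the states for $D,D_1,\dots,D_r$. For every open set this is at most
$$(h+2)2^r+(r+1)(\lambda+2) \tag{3}$$
states, with at most $k$ times as many transitions. We use two facts.

**(F1)** For $d\le h$ and $j\ge1$, the residual of $K_j(y)$ by $0^d$ is nonempty and determines both $d$ and $y_j$. Indeed, its longest words have length $h-d+r+\lambda+1$, and it contains $0^{h-d+j-1}1z_j$ iff $y_j=1$.

**(F2)** The simulation up to the recording of $\mathcal H_{j-1}$ does not depend on the $j$-th column. Given that this checkpoint exists, and given its value, the column is uniform.

It remains to show that a small change to a fixed automaton can accommodate only a small fraction of the columns. Whenever two automata $\mathcal H,\mathcal H'$ are under discussion, a transition of $\mathcal H'$ is *old* if it belongs to $\mathcal H$, and *new* otherwise.

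### 4.3. A Bound for Every Alphabet Size

If the frame were a tree, one write could select one of many prepared copies of a subtree. We prevent this with an expander. There, the choice of a single state determines which copies are used in most of the frame.

By [12], there is a constant $\alpha>0$ with the following property. For all large even $s$, some cubic graph $\Gamma$ on $[s]$ has at least $\alpha|Y|$ edges leaving every set $Y$ with $|Y|\le s/2$. Replace each edge by two opposite arcs. By König's theorem, the arcs split into three permutations $\pi_1,\pi_2,\pi_3$ of $[s]$.

Take disjoint sets $\Sigma_0,\Sigma_1\subseteq\Sigma$ of size $b=\lfloor k/2\rfloor$. For each vertex $v$, the frame has three states $v,v^0,v^1$ and five *bundles* of $b$ parallel transitions:
$$v\xrightarrow{\Sigma_0}v^0,\quad v\xrightarrow{\Sigma_1}v^1,\quad v^0\xrightarrow{\Sigma_0}\pi_1(v),\quad v^0\xrightarrow{\Sigma_1}\pi_2(v),\quad v^1\xrightarrow{\Sigma_0}\pi_3(v).$$
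The slots are the pairs $(v^1,a)$ with $a\in\Sigma_1$, so $M=bs$. Vertex $1$ is initial and is the only final state of the frame.

Fix a constant $\gamma>0$ such that
$$\gamma<\alpha/18,\qquad\gamma\le1/48,\qquad 2^{6\eta(\gamma/2)}\le e^{1/48}.$$

**Lemma 5 (One stage).** *Let $M\ge12$, $W\le\gamma Mh$ and $j\in[r]$. For every DFA $\mathcal H$ with at most $W$ transitions there is a set $S(\mathcal H)\subseteq\{0,1\}^M$ of density at most $We^{-M/48}$ such that the following holds for all labels and keys. If some DFA $\mathcal H'$ for $L_j$ has at most $W$ transitions, of which at most $\gamma M$ are new, then the $j$-th column belongs to $S(\mathcal H)$.*

*Proof.* Let $\mathcal H'$ be such a DFA. We show that a large part of the column has few alternations when listed in an order with a short description.

*Step 1: copies.* Call a state of $\mathcal H'$ a *copy* of the frame state $p$ if it has the language that $p$ has in the automaton defining $L_j$. Every frame state has a copy. From a copy of $p$, any word leading from $p$ to $p'$ in the frame leads to a copy of $p'$.

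Distinct vertices have distinct languages. Indeed, $\Gamma$ is connected, and a word leading from $v$ to $1$ permutes the vertices, so it is rejected from every other vertex. Reading a letter of $\Sigma_0$ shows that the states $v^0$ also have pairwise distinct languages, and likewise the states $v^1$. Hence a state of $\mathcal H'$ is a copy of at most three frame states.

Among the $6M$ frame transitions and slots, let $B$ be the set of those $(p,a)$ for which some copy of $p$ has a new transition on $a$. Then $|B|\le3\gamma M$.

*Step 2: one state determines many.* Call a vertex *damaged* if one of its five bundles is contained in $B$. There are at most $|B|/b\le3\gamma s$ damaged vertices. Delete from $\Gamma$ the at most $9\gamma s<\alpha s/2$ edges incident to them.

If every remaining component had at most $s/2$ vertices, summing the expansion inequality over the components would show that at least $\alpha s/2$ edges were deleted. So there is a component $Y$ with $|Y|>s/2$. It contains no damaged vertex, since these are now isolated.

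Let $J$ be the set of slots $(v^1,a)\notin B$ with $v\in Y$. Then
$$|J|\ge M/2-3\gamma M\ge M/3+1 .$$
Put $v_0=\min Y$. For each $i\in J$, fix a word $x_i$ whose path from $v_0$ avoids $B$ and ends by taking slot $i$. All these choices depend only on $B$.

Let $q$ be a copy of $v_0$. The run of $\mathcal H'$ from $q$ on $x_i$ uses only old transitions. Its last state $q_i$ is therefore determined by $\mathcal H$, $B$ and $q$. In $\mathcal H'$, the state $q_i$ has language $K_j(y^i)$.

*Step 3: ordering the slots.* For $0\le d\le h$, partition $J$ according to the state that $\mathcal H$ reaches from $q_i$ on $0^d$. All undefined runs form one class. These partitions become coarser as $d$ grows. We can thus order $J$ linearly so that every class of every partition is an interval. Fix such an order as a function of $\mathcal H$, $B$ and $q$.

*Step 4: few alternations.* Follow $\mathcal H'$ from $q_i$ along $0^h$. Stop at the first state whose transition on $0$ is new, or after $h$ steps. Let $\sigma_i$ be the stopping state and $d_i$ the number of steps taken, which we call its depth. By (F1), the state $\sigma_i$ determines $d_i$ and $y^i_j$.

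At most $\gamma M$ stopping states have depth less than $h$, since each has a new transition. If two of the runs share a state, they do so at the same depth by (F1), and they coincide from there on. Runs that end in distinct states of depth $h$ are therefore disjoint, and each uses $h$ transitions. So at most $W/h\le\gamma M$ stopping states have depth $h$.

To a stopping state $\sigma$ of depth $d$ associate the interval
$$I_\sigma=\{i\in J:\ \mathcal H\text{ reaches }\sigma\text{ from }q_i\text{ on }0^d\}.$$
Note that $i\in I_{\sigma_i}$. Suppose that $i$ and $i'$ lie in exactly the same intervals $I_\sigma$, and that $d_i\le d_{i'}$. Then $\mathcal H$ reaches $\sigma_i$ from $q_{i'}$ in $d_i$ steps. So does $\mathcal H'$, because its first $d_{i'}$ steps from $q_{i'}$ are old. The stopping rule applies there, so $\sigma_{i'}=\sigma_i$ and $y^{i'}_j=y^i_j$.

Hence consecutive slots of $J$ can have different bits only across an end of one of at most $2\gamma M$ intervals. The number of alternations is at most
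$$4\gamma M\le M/12\le(|J|-1)/4 .$$

*Step 5: counting.* Let $S(\mathcal H)$ consist of the columns that have at most $(|J|-1)/4$ alternations for some pair $(B,q)$. Here $B$ ranges over all sets of at most $3\gamma M$ frame transitions and slots, and $q$ over the states from which $\mathcal H$ reads all the words $x_i$.

There are at most $2^{6M\eta(\gamma/2)}\le e^{M/48}$ choices of $B$. There are at most $W$ choices of $q$, since $q$ has an outgoing transition in $\mathcal H$. For a fixed pair and a uniform column, the $|J|-1$ alternation indicators are independent fair bits. They contain so few ones with probability at most $e^{-(|J|-1)/8}\le e^{-M/24}$. A union bound completes the proof. □

Applying Lemma 5 at every stage gives the general bound.

**Theorem 6.** *There is a constant $c>0$ such that, in both settings, for all sufficiently large $n$, all $k\ge2$ and all $T\ge1$, no learner succeeds within*
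$$\bigl(T,\ c\,kn\min\{\log n,\ n/\lambda\}\bigr).$$

*Proof.* Put $r=\lfloor\min\{\frac12\log n,\ n/(8(\lambda+2))\}\rfloor$.

If $r=0$, then $n/\lambda<24$. For $c<1/24$ the write budget is below $kn$. The words over $\Sigma$ whose length is divisible by $n$ form a target that needs $kn$ transitions, which settles this case.

Otherwise take $h=r$, and let $s$ be the largest even number not exceeding $n/6$. By (3), the number of states is at most $n/2+(r+2)\sqrt n+n/4\le n$, so the targets are admissible. Put $W=\gamma Mr$.

Suppose that the learner finishes against the simulated teacher with at most $W$ writes. Then all the checkpoints exist and have at most $W$ transitions. For some $j\in[r]$, at most $\gamma M$ transitions of $\mathcal H_j$ are absent from $\mathcal H_{j-1}$. By Lemma 5, the $j$-th column lies in $S(\mathcal H_{j-1})$.

By (F2), this happens for some $j$ with probability at most $rWe^{-M/48}$. Since $M\ge s$ and $r\le\log n$, this is below $0.09$ for large $n$, uniformly in $k$ and $T$. Lemma 4 applies. Finally, $M=\Omega(kn)$ and $r=\Omega(\min\{\log n,n/\lambda\})$. □

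### 4.4. The Leading Constant

When $k$ is much larger than $\log n$, choosing a state conveys few bits compared with the number of its transitions. A path then suffices as the frame, and we can match the constant of Theorem 2.

The *path frame* has states $p_0\xrightarrow{0}p_1\xrightarrow{0}\cdots\xrightarrow{0}p_{s-1}$, with $p_0$ initial and no final state. Its slots are the $M=s(k-1)$ pairs $(p_i,a)$ with $a\ne0$.

**Theorem 7.** *In either setting, let $k$ and $T$ depend on $n$ so that $k/\log n\to\infty$ and $\lambda=o(n/\log n)$. For every fixed $\delta\in(0,\frac12)$ and all sufficiently large $n$, no learner succeeds within*
$$\bigl(T,\ (\tfrac12-\delta)\,kn\log n\bigr).$$

*Proof.* Take $h=1$ and $r=\lfloor\log n-\log\log n\rfloor$. The quantity (3) is $o(n)$. Use the remaining $s=(1-o(1))n$ states for the path frame. Put $W=\frac{1-\delta}2Mr$. Since $Mr=(1-o(1))kn\log n$, it suffices to exclude success within $(T,W)$.

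Fix a DFA $\mathcal H$ with at most $W$ transitions. Let $\mathcal H'$ accept $L_j$ and have at most $W$ transitions. Let $q_i$ be the state that $\mathcal H'$ reaches on $0^i$, for $i<s$. These states are distinct, because the longest words of their finite languages have different lengths.

Let $Z$ be the set of states of $\mathcal H'$ whose language is $K_j(y)$ for some $y$ with $y_j=1$. Each has $k$ outgoing transitions, so $|Z|\le W/k\le(r/k)M$.

Predict the bit $1$ for the slot $(p_i,a)$ if $\mathcal H$ has a transition from $q_i$ on $a$ into $Z$, and predict $0$ otherwise. If the transition of $\mathcal H'$ from $q_i$ on $a$ is old, the prediction is correct by (F1). The number of new transitions is thus at least the Hamming distance between the prediction and the $j$-th column.

We count the predictions that can arise from $\mathcal H$, over all $\mathcal H'$, labels and keys. Each $q_i$ either has no outgoing transition in $\mathcal H$, or is one of at most $W$ states that do. This gives at most $(W+1)^s$ cases. In each case at most $M$ states are targets of the relevant transitions of $\mathcal H$, and we need only specify which of them lie in $Z$. The number of predictions is at most
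$$(W+1)^s\,2^{\eta(r/k)M}=2^{o(M)},$$
because $\log(W+1)=O(\log k+\log n)=o(k)$ and $r/k\to0$.

A uniform column is within distance $\frac{1-\delta}2M$ of one of them with probability at most $2^{o(M)}e^{-\delta^2M/2}$. A run that finishes with at most $W$ writes has two consecutive checkpoints with at most $\frac{1-\delta}2M$ new transitions. By (F2) and a union bound over the $r$ stages, such a run has probability $o(1)$. Lemma 4 applies. □

## 5. On Access Strings and the Number of Queries

**Access strings.** A learner is *anchored* if, on every target $L$ and in every run, each of its hypotheses has two properties:

- its states are words that are pairwise inequivalent under $\equiv_L$;
- for each state $u$, the run on the word $u$ ends in $u$.

The learner of [1] is anchored by Lemma 4 of that paper, and its optimized variant creates states by the same rule. Algorithm 1 becomes anchored if it always takes option (A) and sets $\bar u=u$. It then makes at most $m+m(n-1)=mn$ writes. The next theorem extends Example 3 to all anchored learners.

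**Theorem 8.** *There is a constant $c>0$ such that, in both settings, for all sufficiently large $n$, all $k\ge2$ and all $T\ge1$, no anchored learner succeeds within $(T,\ c\,kn^2/\lambda)$.*

*Proof.* Put $r=\lfloor n/(4(\lambda+2))\rfloor$. If $r\le1$, then $n/\lambda<24$, and we conclude as in the first case of Theorem 6.

Otherwise take the path frame with $s=\lfloor n/2\rfloor$, and identify the slot $(p_i,a)$ with the word $0^ia$. Partition the slots into sets $X_1,\dots,X_r$, each of size at least $\lfloor M/r\rfloor$. Put $L_\emptyset=\bigcup_tX_tD$. To accept $L_C$, direct the slots of $X_t$ to $D_t$ if $t\in C$, and to $D$ otherwise. This uses at most $s+(r+1)(\lambda+2)\le n$ states, and every $L_C$ is admissible.

Consider a checkpoint $\mathcal H_j$ of a clean run, with $j<r$ and open set $C$. By Lemma 4, all earlier answers are correct for $L_C$. The two anchoring properties therefore hold with respect to $L_C=L(\mathcal H_j)$. So the states of $\mathcal H_j$ have distinct languages, and the state $u$ has the residual of $L_C$ by $u$ as its language.

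The words of $\mathsf{Prefs}(L_C)$ are of three kinds.

- For $0^i$ with $i<s$, the longest words of the residual have length $s-i+\lambda+1$.
- For a slot in $X_t$, the residual is $D_t$ if $t$ is open and $D$ if $t$ is closed.
- For a proper extension of a slot, the residual contains only words of length at most $\lambda$.

Hence the state reached on $0^i$ is named $0^i$. Moreover, all slots with a closed index lead to one state, whose name $u_j$ is itself a slot with a closed index. Let the teacher open the index $t$ with $u_j\in X_t$. If a checkpoint does not have this form, it opens the least closed index.

In a clean run that finishes, we get $u_j\ne u_{j-1}$ for $1\le j<r$. Every slot whose index is still closed at $\mathcal H_j$ points to $u_{j-1}$ in $\mathcal H_{j-1}$ and to $u_j$ in $\mathcal H_j$. The number of writes is therefore at least
$$\sum_{j=1}^{r-1}(r-j)\lfloor M/r\rfloor\ \ge\ \frac{M(r-1)}4=\Omega(kn^2/\lambda).$$
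Lemma 4 gives the claim. □

**Membership queries.** With a known alphabet, more membership queries do reduce the number of writes. A trade-off between the two kinds of queries appears in [5]. We derive the form we need from the conformance tests of Vasilevskii [13] and Chow [14].

Their result is the following. Given $g\ge1$ and a minimal complete DFA with $p$ states over $\Sigma$, one can construct at most $p^2k^{g+2}$ test words, of length $O(p+g)$. Every complete DFA with at most $p+g$ states that agrees with the given DFA on these words is equivalent to it.

**Proposition 9.** *Let the alphabet be known and let $g\ge1$. Algorithm 1 and its anchored version can be modified to use $O(n^3k^{g+3}+kn\log\ell)$ queries and at most $kn(1+n/g)$ writes. Their previous bounds on writes remain valid.*

*Proof.* Keep a pool of words whose membership is known, including all counterexamples received. Before submitting a hypothesis, query the test words for its language and add them to the pool. If the hypothesis errs on a word of the pool, process that word as a counterexample and do not submit.

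There are at most $m+n$ hypotheses by Lemma 1, which gives the query bound. The submitted ones form a subsequence, so the number of writes does not increase.

A submitted hypothesis differs from the previously submitted one on the latter's counterexample, but agrees with it on the latter's test words. So the size of the minimal complete DFA grows by more than $g$ between submissions. This size lies between $1$ and $n+1$. Hence there are at most $1+n/g$ submissions, each with at most $kn$ transitions. □

For $(kn)^8\le T\le k^n$ and polynomial $\ell$, take $g=\lfloor\frac12\log_kT\rfloor$. Then $g=\Theta(\lambda)$, and the modified learners respect the budget $T$ for large $n$. Together with Theorems 2, 6 and 8, this proves the table in Section 1.

**Equivalence queries.** Call a learner *single-edge* if it makes at most one write per equivalence query. Both variants in [1] are single-edge.

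**Corollary 10.** *Consider targets over a hidden alphabet with at most $n$ states and $kn$ transitions, where $k\ge2$. Consider single-edge learners that always finish within a number of queries bounded by some function of $n$, $k$ and $\ell$.*

1. *The optimal worst-case number of equivalence queries is $\Theta(kn\log n)$. It is $(\frac12+o(1))kn\log n$ if $k/\log n\to\infty$.*
2. *For anchored learners the optimum is $\Theta(kn^2)$. This is the worst case of both variants in [1].*

*Proof.* A single-edge learner asks at least as many equivalence queries as it makes writes. The lower bounds thus follow from Theorems 6, 7 and 8 with $\lambda=1$.

For the first upper bound, slow down Algorithm 1. To pass from $E_i$ to $E_{i+1}$, start from $E_i\cap E_{i+1}$ and add the missing transitions one at a time. Submit each intermediate automaton and ignore its counterexample. The number of equivalence queries exceeds the bound of Theorem 2 by at most $m+n$.

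For the second, the learners of [1] never give a transition the same target twice. They therefore ask at most $mn+1$ equivalence queries. □

## 6. Conclusions

Repeated redirections cannot be eliminated by any learner with polynomially many queries. In the worst case a transition is written $\Omega(\log n)$ times on average, and Algorithm 1 attains this. Over a hidden alphabet, no learner that keeps the access-string invariants of [1] improves on $O(mn)$ by more than a constant factor. Allowing a state to change its access string gains a factor of order $n/\log n$.

Two questions remain open. We have not determined the leading constant for $k=O(\log n)$, where non-minimal hypotheses may help. Also, our lower bounds use the determinism of the hypotheses, and we do not know whether nondeterministic hypotheses allow $o(m\log n)$ writes.

## Declaration on Generative AI

This paper, including its proofs, was produced by an AI system.
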